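# A Single-Letter Redundancy-Capacity Theorem for Robust Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator is often required to compete with a restricted class of models that may not contain the true one. Painsky and Feder showed that the minimax log-loss overhead in this problem is a penalized channel capacity, maximized over all priors on the parameter space. In this work, we reduce this capacity to an optimization over the laws of single coordinates. For product models with $m$ coordinates and $k$ separable constraints, the reduction is accurate up to $k(\log(2m+2)+2F_*)$, where $F_*$ is at most the largest overhead of one coordinate. For $n$ draws from any finite or countable alphabet under $k$ separable convex constraints, it is accurate up to $4(k+3)\log(2n+2)$, regardless of the alphabet size. Both results are non-asymptotic, their logarithmic terms have the optimal order, and both provide nearly minimax estimators of product form. As applications, we evaluate the overhead of every normal confidence ellipsoid and determine exactly which moment classes on an infinite alphabet admit a finite overhead against all i.i.d. sources. These include classes that have no normalized maximum likelihood distribution.

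**Keywords:** minimax estimation; misspecification; redundancy-capacity theorem; universal prediction; large alphabets

## 1. Introduction

A statistical model is rarely believed to be exact. Even when the family is right, a confidence region built from a small sample sometimes misses the true parameter. It is therefore natural to seek an estimator that is nearly as good as the best model in a restricted class $\Theta_r$, whichever member of a larger class $\Theta$ generates the data. Painsky and Feder [1, Theorem 2] identified the smallest possible overhead, $F(\Theta,\Theta_r)$, as a penalized channel capacity.

But how large is this capacity, and which estimators come close to it? The formula in [1] is a supremum over all priors on $\Theta$. For $n$ draws from $m$ symbols, it involves a prior on an $(m-1)$-dimensional simplex and a channel with $\binom{n+m-1}{n}$ outputs. It is thus hardest to use in high dimensions, where robust inference is most needed.

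In this work, we strengthen the theorem for classes defined by *separable* constraints, that is, by bounds on sums of functions of single coordinates. Rectangles, ellipsoids, divergence balls and moment classes have this form. We show that the coordinates of the prior may be taken to be independent and that the constraints need only hold on average. The resulting error is logarithmic per constraint. We do not assume that the coordinates are identical, that the models are smooth, or that the constraint functions concentrate.

The main step converts a prior that meets the constraints on average into one that meets them surely, with almost no loss of information. We start with many copies of the prior and repeatedly split them into two halves that use equal shares of every constraint. The splits can be made with so few cuts that they are cheap to describe.

Section 2 sets up the problem and reviews earlier results. Section 3 states the theorem for product models, and Section 4 applies it to the normal distribution. Section 5 gives the alphabet-free theorem for multinomial models, which Section 6 applies to moment classes. Section 7 discusses the scope of the results. The proofs are in the appendices.

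## 2. Previous Work

All logarithms are natural, and $D$ denotes the Kullback–Leibler divergence. Let $\Theta$ and $\Theta_r$ index distributions $p_\theta$ on a common measurable space. We call a pair $z=(\theta,\theta')\in\Theta\times\Theta_r$ *admissible* if $\Delta(z)\triangleq D(p_\theta\|p_{\theta'})$ is finite, and we assume that such a pair exists. The worst-case regret of a distribution $q$ and its minimax value are

$$R(q)=\sup_{z\ \mathrm{admissible}}\big(D(p_\theta\|q)-\Delta(z)\big),\qquad F(\Theta,\Theta_r)=\inf_qR(q).\tag{1}$$

For a random admissible pair $Z=(T,T')$ with finitely many values, and an observation $X\sim p_T$, define

$$J(Z)=I(Z;X)-\mathbb E\Delta(Z).$$

Since $\mathbb ED(p_T\|q)\ge I(Z;X)$ for every $q$, we always have $F\ge J(Z)$. In this notation, Theorem 2 of [1] states that

$$F(\Theta,\Theta_r)=\sup_ZJ(Z)\tag{2}$$

when $\Theta_r$ is bounded and the supremum is finite.

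For $\Theta=\Theta_r$, the value is the capacity $C(\Theta_r)$ and (2) is the classical redundancy-capacity theorem [2]. At the other extreme, $F$ is at most $\Gamma(\Theta_r)=\log\int\sup_{\theta\in\Theta_r}p_\theta(x)\,dx$, the regret of the normalized maximum likelihood (NML) distribution [3].

The intermediate problem goes back to Takeuchi and Barron [4]. Feder and Polyanskiy [5] proved that the minimax estimator exists and is unique under weak conditions. They showed that $F=C+o(1)$ for the normal location model in a fixed dimension, as the sample size grows. They also bounded $F$ by the capacity of an enlargement of $\Theta_r$, provided that the capacity of $\Theta$ is sublinear in the sample size. This condition fails when $\Theta$ contains all distributions on an alphabet at least as large as the sample. Vituri and Feder [6] extended (2) to batch and supervised problems, again as a supremum over all priors.

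More is known about the two extremes. Mourtada [7] determined $C$ and $\Gamma$ up to constant factors for arbitrary sets of normal means. Boucheron, Garivier and Gassiat [8] studied both quantities on infinite alphabets. Yang and Barron [9] showed that coding the symbol counts independently costs only about $\frac12\log n$ relative to the multinomial NML. Our multinomial estimator has the same form as theirs, with different factors.

Our proofs build on several known ideas. Relaxing a constraint to hold on average is the minimax Bayes method of Pinsker [10] and of Donoho and Johnstone [11], where it is justified asymptotically. Duality gaps proportional to the number of constraints are familiar in separable optimization [12]. We split priors with the Hobby–Rice theorem [13], the continuous form of necklace bisection [14], and repeated halving is a standard device in discrepancy theory [15]. Our addition is the control of mutual information along such a procedure. To the best of our knowledge, the resulting bounds on $F$ are new.

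## 3. A Single-Letter Inference Scheme

Consider a product model $p_\theta=\prod_{i=1}^mp_{i,\theta_i}$, whose factors are distributions on arbitrary measurable spaces. Let $\Theta\subseteq\prod_i\Theta_i$ and $\Theta_r\subseteq\prod_i\Theta_{r,i}$ be defined by a total of $k$ constraints. Each constraint bounds from above a sum of non-negative functions of single coordinates.

Let $\mathcal Z_i$ be the set of admissible pairs in $\Theta_i\times\Theta_{r,i}$, and let $J_i$ be the corresponding one-coordinate version of $J$. We stack the constraints into functions $g_i:\mathcal Z_i\to[0,\infty)^k$ and a vector $c\in[0,\infty)^k$. The admissible pairs of the full problem are then the points $z\in\prod_i\mathcal Z_i$ that satisfy

$$\sum_ig_i(z_i)\le c$$

componentwise. For $k\ge1$, we assume that there is a *center* $\theta^0\in\Theta\cap\Theta_r$ at which all the constraint functions vanish. For a confidence region, this is typically the point estimate. Convexity is not required, so sparsity constraints and $\ell_p$ balls with $p<1$ are allowed.

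**Definition 1.** *The single-letter capacity is*

$$W=\sup\Big\{\sum_{i=1}^mJ_i(Z_i)\ :\ \sum_{i=1}^m\mathbb Eg_i(Z_i)\le c\Big\},\tag{3}$$

*where each $Z_i$ takes finitely many values in $\mathcal Z_i$. Further, let*

$$f(\rho)=\max_i\,\sup\{J_i(Z_i):g_i(Z_i)\le\rho c\text{ surely}\},\qquad F_*=\sum_{t\ge1}2^{-t}f(2^t).$$

Notice that $F_*\le\max_iF(\Theta_i,\Theta_{r,i})$, so $F_*$ is at most the largest overhead of one coordinate. The finer definition is useful when a coordinate is bounded only through the constraints.

**Theorem 1.** *For every product model as above,*

$$F(\Theta,\Theta_r)\ \le\ W\ \le\ F(\Theta,\Theta_r)+k\big(\log(2m+2)+2F_*\big),\tag{4}$$

*where the last term is zero for $k=0$. If $W<\infty$, then there is a product distribution $q=\prod_iq_i$ with $R(q)\le W$.*

The proof appears in Appendix A. Every pair of classes is a product model with $m=1$ and $k=0$. In that case Theorem 1 is exactly (2), without the boundedness assumption. This special case follows from Kemperman's method (see also [5]), and we do not claim it as new. The new content is the second inequality in (4) for $k\ge1$. In particular, no estimator improves on the best product distribution by more than the last term of (4).

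The term $k\log m$ is necessary. Let each coordinate be a bit observed without noise, and divide the coordinates into $k$ blocks whose common length $m/k$ is a multiple of four. Let $\Theta=\Theta_r$ consist of the words in which at most a quarter of each block are ones. Admissible pairs have $\theta=\theta'$, so $k$ constraints suffice. With $h$ the binary entropy, we have $W=mh(1/4)$ and $F_*=\log2$, while Stirling's formula gives

$$F=\log|\Theta|=W-\frac k2\log\frac mk+O(k).$$

## 4. The Normal Distribution

Consider a normal vector with an unknown mean and a known non-singular covariance. After a linear change of variables, the covariance is the identity and any given confidence ellipsoid is aligned with the axes.

**Theorem 2.** *Let $p_\theta=\mathcal N(\theta,I_m)$, $\Theta=\mathbb R^m$ and $\Theta_r=\{\theta:\sum_i(\theta_i-\theta^0_i)^2/a_i^2\le1\}$, where $a_i>0$. Set $a=\max_ia_i$. Then*

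$$W=\frac12\max\Big\{\sum_i\big(\log(1+s_i^2)-(s_i-v_i)^2\big)\ :\ s_i,v_i\ge0,\ \sum_i\frac{v_i^2}{a_i^2}\le1\Big\},\tag{5}$$

*and*

$$0\le W-F(\Theta,\Theta_r)\le\log\big(8(m+1)(1+a)^2\big).$$

*If $\Theta_r$ is a ball of radius $a$, and $s>0$ solves $s^3/(1+s^2)=a/\sqrt m$, then*

$$W=\frac m2\Big(\log(1+s^2)-\frac{s^2}{(1+s^2)^2}\Big),\tag{6}$$

*and $q=\mathcal N(\theta^0,(1+s^2)I_m)$ satisfies $R(q)=W$.*

The proof appears in Appendix B. For example, the confidence ball of [1], based on $n$ training samples, has $a^2=\chi^2_m(1-\alpha)/n$. As $m\to\infty$ we have $a^2/m\to1/n$, and (6) gives the exact limit of $F/m$. For large $n$, this limit is $(\frac34+o(1))n^{-2/3}$. In contrast, $C/m\le a^2/(2m)\to1/(2n)$. Robustness therefore changes the order of the overhead in high dimensions, and inflating the variance is a nearly optimal way to achieve it.

## 5. The Multinomial Distribution

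Now let $\theta$ be a distribution on a finite or countable alphabet, and let $p_\theta=\theta^{\otimes n}$ be the law of a block of $n$ symbols to be predicted. We write $F_n$ for the value in (1). This is not a product model across symbols, and the alphabet may be infinite, so a different error bound is needed.

Assume that $\Theta$ and $\Theta_r$ are defined by a total of $k$ constraints. Each constraint places a finite upper bound on a sum of convex functions of single probabilities, with values in $[0,\infty]$. A rectangular confidence region, as used in [1], requires one such constraint. So does an envelope class, a moment class, or a Pearson, Hellinger, total variation or Kullback–Leibler ball. As before, we stack the constraints as $\sum_ig_i(\theta(i),\theta'(i))\le c$.

Define

$$\delta(u,v)=u\log\frac uv-u+v,$$

with $\delta(0,v)=v$, and $\delta(u,0)=\infty$ for $u>0$. This function is non-negative and jointly convex, and $D(\theta\|\theta')=\sum_i\delta(\theta(i),\theta'(i))$.

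**Definition 2.** *For each symbol $i$, let $(U_i,V_i)$ take finitely many values in $[0,1]^2$, and let $N_i\sim\mathrm{Bin}(n,U_i)$ given $U_i$. Set*

$$W_n=\sup\Big(\sum_iI(U_i;N_i)-n\sum_i\mathbb E\delta(U_i,V_i)\Big),\tag{7}$$

*where the supremum is subject to*

$$\sum_i\mathbb EU_i=\sum_i\mathbb EV_i=1,\qquad\sum_i\mathbb Eg_i(U_i,V_i)\le c,\qquad\sum_i\mathbb E\delta(U_i,V_i)<\infty.$$

In words, each symbol has its own binomial channel with $n+1$ outputs. The channels interact only through averages.

**Theorem 3.** *For every finite or countable alphabet, every such pair of classes, and every $n\ge1$,*

$$F_n\ \le\ W_n\ \le\ F_n+4(k+3)\log(2n+2).\tag{8}$$

*In particular, $F_n$ is finite if and only if $W_n$ is. In that case, there are distributions $q_i$ on $\{0,\dots,n\}$ such that*

$$q(x^n)\propto\prod_in_i!\,q_i(n_i)\tag{9}$$

*satisfies $R(q)\le W_n+1+\frac12\log n$, where $n_i$ counts the occurrences of $i$ in $x^n$.*

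The proof appears in Appendix C. The error in (8) depends neither on the alphabet nor on the constraint functions.

Its order cannot be improved. Take $j$ pairs of symbols and require, in both classes, that each pair has mass at most $1/j$, so that $k=2j$. The mass of every pair is then known, and coding within each pair separately gives $F_n\le\frac j2\log n+O(j)$. On the other hand, taking $U_i=V_i$ uniform on a fine symmetric grid in $[0,1/j]$ gives $W_n\ge j\log n-O_j(1)$. The gap is thus at least $\frac k4\log n-O_k(1)$.

## 6. Large Alphabet Probability Estimation

Theorem 2 of [1] assumes that $F$ is finite. We now decide when this holds in a basic distribution-free problem. Let $\Theta$ contain all distributions on $\{0,1,2,\dots\}$, and let

$$\Theta_r=\Big\{\theta:\sum_i\phi(i)\theta(i)\le1\Big\},\qquad0\le\phi(i)<\infty,\quad\phi(0)=0.$$

Here $\sup_{\theta\in\Theta_r}\theta(i)=\min\{1,1/\phi(i)\}$. Hence the NML exists, for any block length, if and only if $\sum_i1/(1+\phi(i))<\infty$. Considering point masses shows that the same condition is necessary and sufficient for $F_1<\infty$. For longer blocks, the answer is different. Define

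$$S(\lambda)=\sum_{i\ge1}\frac1{(e+\lambda\phi(i))\log(e+\lambda\phi(i))}.$$

**Theorem 4.** *For each $n\ge2$, we have $F_n<\infty$ if and only if $S(1)<\infty$. If $S(1)<\infty$, then $F_n=o(n)$. Moreover, there is a universal constant $K$ such that, for all $n\ge2$ and $0<\lambda\le1$,*

$$\min\{n\lambda,e^{-3}S(\lambda)\}-16\log(2n+2)\ \le\ F_n\ \le\ n\lambda+K(1+S(\lambda))\log(n+1).\tag{10}$$

*For $\phi(i)=i\log^a(e+i)$ with a fixed $a>0$, as $n\to\infty$,*

$$F_n\asymp\sqrt{\frac{n\log\log n}{\log^an}}.\tag{11}$$

The proof appears in Appendix D. The upper bounds also cover non-admissible pairs whose expected log-loss regret is well defined. To see this, truncate the source to a finite support and apply monotone convergence to the positive and negative parts of the regret.

Two cases stand out. For distributions with mean at most one, $\phi(i)=i$, we get $F_n=\infty$ for every $n$. Yet the well-specified capacity is finite, since every such distribution is within divergence $2\log2$ of the geometric law $2^{-i-1}$. For $0<a\le1$ in (11), the NML does not exist and $F_1=\infty$. Nevertheless, $F_2$ is finite, and the overhead per symbol vanishes uniformly over the i.i.d. sources.

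## 7. Discussion and Conclusions

We have replaced the supremum over all priors in the robust redundancy-capacity theorem by a single-letter expression, with an explicit error of logarithmic order per constraint. The reduction covers the normal and multinomial confidence regions of [1]. It also shows that estimators of product form are nearly minimax, although the constraints couple all the coordinates.

The bounds determine the leading term of $F$ whenever $F$ is much larger than the error term, as is typical in high dimensions and on large alphabets. They do not replace $o(1)$ expansions in a fixed dimension, such as that of [5], where $F$ is itself logarithmic. They also rely on separability. Classes defined by many coupled constraints, such as monotone distributions, require further ideas.

## Appendix A. A Proof of Theorem 1

We use standard properties of entropy and mutual information [16] throughout. The first lemma adapts Kemperman's argument [2] to several channels and a penalty.

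**Lemma A1.** *Let $\mathcal Z$ be a non-empty set, let $\Delta:\mathcal Z\to\mathbb R$, and let $z\mapsto w_i(z)$ be finitely or countably many channels. For a finitely supported prior $\pi$, set*

$$G(\pi)=\sum_iI(Z;Y_i)-\mathbb E\Delta(Z),\qquad Z\sim\pi,\quad Y_i\sim w_i(Z).$$

*If $G^*=\sup_\pi G(\pi)<\infty$, then there are distributions $q_i$ with $\sum_iD(w_i(z)\|q_i)-\Delta(z)\le G^*$ for all $z$.*

**Proof.** Let $q_i^\pi$ be the law of $Y_i$. For any $q=(q_i)$,

$$L(\pi,q)\triangleq\mathbb E_\pi\Big(\sum_iD(w_i(Z)\|q_i)-\Delta(Z)\Big)=G(\pi)+\sum_iD(q_i^\pi\|q_i).$$

For $\bar\pi=(1-t)\pi+t\pi'$, it follows that

$$G^*\ge G(\bar\pi)=(1-t)L(\pi,q^{\bar\pi})+tL(\pi',q^{\bar\pi}).\tag{A1}$$

Choose priors $\pi_s$ with $G(\pi_s)\ge G^*-s^{-2}$. Applying (A1) to $\pi_s$ and $\pi_{s'}$ with $t=1/2$ gives

$$D(q_i^{\pi_s}\|q_i^{\bar\pi})+D(q_i^{\pi_{s'}}\|q_i^{\bar\pi})\le s^{-2}+s'^{-2}.$$

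By Pinsker's inequality, $q_i^{\pi_s}$ converges in total variation to some $q_i$.

Next, apply (A1) to $\pi_s$ and the point mass $\pi'$ at $z$, with $t=1/s$. Since $L(\pi_s,q^{\bar\pi})\ge G^*-s^{-2}$, we obtain $L(\pi',q^{\bar\pi})\le G^*+1/s$. As $s\to\infty$, each $q_i^{\bar\pi}$ tends to $q_i$ in total variation. Lower semicontinuity of the divergence and Fatou's lemma complete the proof. □

With the single channel $w(z)=p_\theta$, the lemma shows that (2) holds for arbitrary classes. With the channels $w_i(z)=p_{i,\theta_i}$, we have $G^*\le W$, because the coordinates of a random admissible pair are feasible in (3). This gives the product estimator and the inequality $F\le W$.

For $k=0$, independent coordinates give $J(Z)=\sum_iJ_i(Z_i)$, so $W\le F$. From now on, assume that $k\ge1$ and $F_*<\infty$. We need the following result.

**Theorem A1 (Hobby and Rice [13]).** *For every integrable $h:[0,L]\to\mathbb R^d$, there are points $0\le y_1\le\dots\le y_d\le L$ such that $\varepsilon(y)=(-1)^{\#\{j:\,y_j\le y\}}$ satisfies $\int_0^L\varepsilon(y)h(y)\,dy=0$.*

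We apply it to functions that take a constant value $h_\ell$ on each *cell* $[\ell-1,\ell)$, for $\ell=1,\dots,L$. We call the points $y_j$ *cuts*, and a cell that contains a cut *exceptional*. Let $\tau_\ell$ be the length of the part of cell $\ell$ on which $\varepsilon=1$. Then

$$\sum_\ell(2\tau_\ell-1)h_\ell=0.\tag{A2}$$

There are at most $d$ exceptional cells. In every other cell, $\tau_\ell$ is 1 or 0, according to whether the number of cuts to its left is even or odd.

Define an *$r$-array* to be a random $r\times m$ matrix $\mathbf Z$ with finitely many values, whose $i$th column has entries in $\mathcal Z_i$, and whose cost vectors $g_i$, summed over all entries, are surely at most $rc$. Each entry is sent independently through the channel of its column, which produces an output $\mathbf X$. Let $J(\mathbf Z)$ be $I(\mathbf Z;\mathbf X)$ minus the expected sum of the penalties of all entries. A 1-array is a random admissible pair, so it satisfies $J\le F$. Write $z_i^0=(\theta_i^0,\theta_i^0)$, a pair with zero cost and zero penalty.

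**Step 1: large arrays.** Fix $Z_1,\dots,Z_m$ that are feasible in (3), with laws $\pi_i$. In column $i$, place $\lfloor r\pi_i(z)\rfloor$ copies of each support point $z$, and fill the remaining places with $z_i^0$. Permute each column uniformly at random, independently of the others. Since the costs are non-negative, the result $\mathbf Z_r$ is an $r$-array.

Each entry of column $i$ has a law $\pi_{i,r}$ on a fixed finite set, and $\pi_{i,r}\to\pi_i$. The entropy of the column is $rH(\pi_{i,r})-O(\log r)$. Its conditional entropy given the outputs is at most the sum of the conditional entropies of its entries given their own outputs. Mutual information is continuous in the law of an input on a fixed finite set. Therefore,

$$\liminf_{r\to\infty}\frac{J(\mathbf Z_r)}r\ge\sum_iJ_i(Z_i).\tag{A3}$$

**Step 2: halving.** Let $\mathbf Z$ be any $2r$-array. Pair its entries in positions $(j,i)$ and $(r+j,i)$, and list the pairs as $(a_\ell,b_\ell)$ for $\ell\le L=rm$. Apply Theorem A1 with $d=k$ and $h_\ell=g(a_\ell)-g(b_\ell)$, where the column index is omitted. Fix one choice of cuts for each value of $\mathbf Z$, and set

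$$(a'_\ell,b'_\ell)=\begin{cases}(z^0,z^0)&\text{if cell $\ell$ is exceptional},\\(a_\ell,b_\ell)&\text{otherwise, if }\tau_\ell=1,\\(b_\ell,a_\ell)&\text{otherwise, if }\tau_\ell=0.\end{cases}$$

By (A2) and non-negativity of the costs,

$$\sum_\ell g(a'_\ell)\le\sum_\ell\big(\tau_\ell g(a_\ell)+(1-\tau_\ell)g(b_\ell)\big)=\frac12\sum_\ell\big(g(a_\ell)+g(b_\ell)\big)\le rc.$$

The same bound holds for $b'$. Thus $\mathbf Z'=(a'_\ell)$ and $\mathbf Z''=(b'_\ell)$ are $r$-arrays.

The variable $\sigma=(\lfloor y_1\rfloor,\dots,\lfloor y_k\rfloor)$ is a function of $\mathbf Z$ with at most $(rm+1)^k$ values. Hence

$$I(\mathbf Z;\mathbf X)\le k\log(rm+1)+I(\mathbf Z;\mathbf X\mid\sigma).$$

Given $\sigma$, the positions of $\mathbf Z$ fall into fixed groups: those moved to $\mathbf Z'$, those moved to $\mathbf Z''$, and at most $2k$ single positions in exceptional cells. The channel is a product over these groups. Therefore, the conditional information is at most the sum of the conditional informations of the groups, while the penalty is additive.

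An exceptional entry has cost at most $2rc$. Its conditional information minus its conditional expected penalty is thus at most $f(2r)$, and $f(2r)\ge0$. Let $\mathbf X'$ be an output of $\mathbf Z'$. The first group carries information $I(\mathbf Z';\mathbf X'\mid\sigma)$, which is at most $I(\mathbf Z';\mathbf X')$ because $\sigma-\mathbf Z'-\mathbf X'$ is a Markov chain. The second group is treated in the same way. We conclude that

$$J(\mathbf Z)\le J(\mathbf Z')+J(\mathbf Z'')+\eta_r,\qquad\eta_r=k\log(rm+1)+2kf(2r).$$

**Step 3: iteration.** Keeping the half with the larger value of $J$ lowers the value per row by at most $\eta_r/(2r)$. Start from $\mathbf Z_r$ with $r$ a power of two, and halve until one row remains. The total loss is at most

$$\sum_{t\ge0}2^{-t-1}k\big(t\log2+\log(m+1)+2f(2^{t+1})\big)=k\big(\log(2m+2)+2F_*\big).$$

The final row has $J\le F$. Combining this with (A3) and taking the supremum in (3) proves (4). □

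## Appendix B. A Proof of Theorem 2

We may assume that $\theta^0=0$. Apply Theorem 1 with $\Theta_i=\Theta_{r,i}=\mathbb R$ and $k=1$. For $Z_i=(T_i,T_i')$, let $s_i^2=\mathbb ET_i^2$ and $v_i^2=\mathbb ET_i'^2$. Then

$$I(T_i;X_i)\le\tfrac12\log(1+s_i^2),\qquad\tfrac12\mathbb E(T_i-T_i')^2\ge\tfrac12(s_i-v_i)^2.$$

Conversely, take $(T_i,T'_i)=(s_iG,v_iG)$, where $G$ is a standardized binomial variable that tends in law to $\mathcal N(0,1)$. The second bound is then an equality. The first is attained in the limit, by weak lower semicontinuity of mutual information. This proves (5).

A cost of at most $\rho$ implies $|T_i'|\le a\sqrt\rho$. The NML of this interval gives, for $\rho\ge1$,

$$f(\rho)\le\log\Big(1+\frac{2a\sqrt\rho}{\sqrt{2\pi}}\Big)\le\log(1+a)+\frac12\log\rho.$$

Thus $F_*\le\log(2+2a)$, and (4) gives the stated error.

For a ball, set $v=a/\sqrt m$. Jensen's inequality and the triangle inequality reduce (5) to

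$$W=\frac m2\max_{u\ge0}\big(\log(1+u^2)-(u-v)_+^2\big).$$

The function being maximized increases on $[0,v]$ and has derivative $2(v-u^3/(1+u^2))$ for $u>v$. Its maximum is therefore at $u=s$, which gives (6). Finally, the regret of the stated $q$ at a source with $\|\theta\|=u\sqrt m$ is

$$\frac m2\Big(\log(1+s^2)+\frac{u^2-s^2}{1+s^2}-(u-v)_+^2\Big).$$

This is also maximized at $u=s$, where it equals $W$. □

## Appendix C. A Proof of Theorem 3

We first compare multinomial and binomial observations.

**Lemma A2.** *Let $T=(T_i)$ be a random distribution. Given $T$, let $X^n$ be i.i.d. from $T$, and let $N_i\sim\mathrm{Bin}(n,T_i)$ be independent.*

*(a) If $T$ takes finitely many values, then $I(T;X^n)\le\sum_iI(T_i;N_i)$.*

*(b) If the alphabet is finite, then $I(T;(N_i)_i)\le I(T;X^n)+1$.*

**Proof.** We use two facts. The divergence between Bernoulli laws with means $u$ and $v$ is $\delta(u,v)+\delta(1-u,1-v)$. Further, $\bar U=\mathbb E[U\mid Y]$ minimizes $\mathbb E\delta(U,h(Y))$ over functions $h$, since

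$$\mathbb E\delta(U,h(Y))=\mathbb E\delta(U,\bar U)+\mathbb E\delta(\bar U,h(Y)).$$

(a) Let $Y_{ij}=\mathbb 1\{X_j=i\}$ and $Y_i^{j-1}=(Y_{i1},\dots,Y_{i,j-1})$. The two facts give

$$\begin{aligned}I(T;X_j\mid X^{j-1})&=\sum_i\mathbb E\delta\big(T_i,\mathbb E[T_i\mid X^{j-1}]\big)\\&\le\sum_i\mathbb E\delta\big(T_i,\mathbb E[T_i\mid Y_i^{j-1}]\big)\le\sum_iI(T_i;Y_{ij}\mid Y_i^{j-1}).\end{aligned}$$

Sum over $j$, and use the sufficiency of $\sum_jY_{ij}$ for $T_i$.

(b) Given $T$, let $B_1,\dots,B_n$ be independent vectors with independent Bernoulli$(T_i)$ entries, independent of $X^n$. Their sum is sufficient and is distributed as $(N_i)_i$. Let $O_j=(B_1,\dots,B_{j-1},X_{j+1},\dots,X_n)$. Replacing one observation at a time gives

$$I(T;B^n)-I(T;X^n)=\sum_{j=1}^n\big(I(T;B_j\mid O_j)-I(T;X_j\mid O_j)\big).$$

Fix $j$ and write $\bar T_i=\mathbb E[T_i\mid O_j]$. Subadditivity over the entries of $B_j$ shows that the $j$th term is at most $\sum_i\mathbb E\delta(1-T_i,1-\bar T_i)$.

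Let $M_i$ count the observations in $O_j$ that do not show symbol $i$, and set $Q_i=(1+M_i)/n$. Replacing $1-\bar T_i$ by $Q_i$ can only increase the last sum. Given $T$, and with $u=1-T_i$, we have $M_i\sim\mathrm{Bin}(n-1,u)$. Therefore,

$$u\,\mathbb E[1/Q_i\mid T]=1-(1-u)^n\le1,\qquad\mathbb E[Q_i\mid T]=u+T_i/n.$$

Since $\delta(u,Q_i)\le u^2/Q_i-2u+Q_i$, we get $\mathbb E[\delta(u,Q_i)\mid T]\le T_i/n$. Summing over $i$ and $j$ proves the claim. □

The next lemma removes the dependence on the alphabet size. Its key point is that the cuts need to be located only relative to the symbols that were actually observed.

**Lemma A3.** *Let $\xi_1,\dots,\xi_M$ be finitely valued random vectors in $\mathbb R^d$ whose first coordinates $U_i\in[0,1]$ satisfy $\sum_i\mathbb EU_i\le1$. Let $N_i\sim\mathrm{Bin}(n,U_i)$, and let $K_i$ be the convex hull of the support of $\xi_i$. Then there is a random $\zeta\in\prod_iK_i$ such that $\sum_i\zeta_i=\sum_i\mathbb E\xi_i$ almost surely and*

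$$I(\zeta;\tilde N)\ge\sum_iI(U_i;N_i)-d\log\big(8(n+1)^4\big).$$

*Here, given $\zeta$, the $\tilde N_i$ are independent binomials with $n$ trials, whose success probabilities are the first coordinates of the $\zeta_i$.*

**Proof.** Let $\mu=\sum_i\mathbb E\xi_i$. In this proof, an $r$-array is a finitely valued random $r\times M$ matrix $\mathbf Z$ whose $i$th column has entries in $K_i$ and which satisfies $\mathbb E\Sigma(\mathbf Z)=\mu$. Here $\Sigma(\mathbf Z)$ is the sum of all entries divided by $r$. Let $\mathcal I(\mathbf Z)$ be the information obtained by sending all entries through independent binomial channels.

Given a $2r$-array, form pairs $(a_\ell,b_\ell)$ as in Appendix A, and apply Theorem A1 with $h_\ell=a_\ell-b_\ell$. This time, set

$$a'_\ell=\tau_\ell a_\ell+(1-\tau_\ell)b_\ell,\qquad b'_\ell=(1-\tau_\ell)a_\ell+\tau_\ell b_\ell.$$

By (A2), the matrices $\mathbf Z'=(a'_\ell)$ and $\mathbf Z''=(b'_\ell)$ are $r$-arrays with

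$$\Sigma(\mathbf Z')=\Sigma(\mathbf Z'')=\Sigma(\mathbf Z).\tag{A4}$$

We couple the outputs as follows. Write the outputs $A_\ell$ and $B_\ell$ of $a_\ell$ and $b_\ell$ as sums of $n$ Bernoulli trials. Exchange each pair of corresponding trials, independently, with probability $1-\tau_\ell$, and call the new sums $A'_\ell$ and $B'_\ell$. Given $\mathbf Z$, the vector $A'$ has the law of an output of $\mathbf Z'$, and $B'$ has the law of an output of $\mathbf Z''$. Moreover, $A'_\ell+B'_\ell=A_\ell+B_\ell$.

Call a cell *occupied* if $A'_\ell+B'_\ell>0$, and let $\nu$ be the number of occupied cells. The first coordinate of $\mu$ is at most one, so $\mathbb E\nu\le2rn$. The occupied cells and the gaps around them divide $[0,L]$ into at most $2\nu+1$ parts. For each cut, record the part that contains it. If this part is an occupied cell $\ell$, record $A_\ell$ as well.

This record and $(A',B')$ determine $(A,B)$:

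- In an unoccupied cell, both counts are zero.
- In an occupied exceptional cell, $A_\ell$ and $A_\ell+B_\ell$ are known.
- In any other occupied cell, the parity of the number of cuts to its left tells whether the counts were exchanged.

Given $(A',B')$, the record has at most $((2\nu+1)(n+1))^d$ values. By Jensen's inequality,

$$H(A,B)\le H(A')+H(B')+d\log\big((4rn+1)(n+1)\big).$$

Outside the exceptional cells, the two binomial laws are unchanged up to their order. Hence

$$H(A,B\mid\mathbf Z)\ge H(A'\mid\mathbf Z')+H(B'\mid\mathbf Z'')-2d\log(n+1).$$

Subtracting, we obtain

$$\mathcal I(\mathbf Z)\le\mathcal I(\mathbf Z')+\mathcal I(\mathbf Z'')+d\log\big(4r(n+1)^4\big).$$

Now start with a $2^s$-array of independent entries, those of column $i$ distributed as $\xi_i$. Its information per row is $\sum_iI(U_i;N_i)$. Repeatedly keep the more informative half. The final row $\zeta^{(s)}$ has lost at most

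$$\sum_{t\ge0}2^{-t-1}d\log\big(4\cdot2^t(n+1)^4\big)=d\log\big(8(n+1)^4\big).$$

By (A4) and the law of large numbers, $\sum_i\zeta_i^{(s)}\to\mu$ in probability as $s\to\infty$.

Since $\prod_iK_i$ is compact, a subsequence converges in law to some $\zeta$, and $\sum_i\zeta_i=\mu$ almost surely. The channel has finitely many outputs and continuous transition probabilities, so mutual information is continuous under this convergence. □

**The upper bound on $F_n$.** For a finitely valued admissible pair $Z=(T,T')$, the variables $(U_i,V_i)=(T_i,T'_i)$ are feasible in (7). Lemma A2(a) gives $J(Z)\le W_n$. By (2), established for arbitrary classes in Appendix A, we have $F_n\le W_n$.

**The lower bound on $F_n$.** Fix feasible variables in (7) and a finite set of symbols, labeled $1,\dots,M$. Apply Lemma A3 with $d=k+3$ and

$$\xi_i=\big(U_i,\ V_i,\ \delta(U_i,V_i),\ g_i(U_i,V_i)\big).$$

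For these symbols, let $(T_i,T'_i)$ be the first two coordinates of $\zeta_i$. For all other symbols, set $(T_i,T'_i)=(\mathbb EU_i,\mathbb EV_i)$.

By convexity, $\delta(T_i,T_i')$ and $g_i(T_i,T_i')$ are bounded by the corresponding coordinates of $\zeta_i$ for the chosen symbols. For the others, they are bounded by $\mathbb E\delta(U_i,V_i)$ and $\mathbb Eg_i(U_i,V_i)$. Thus, almost surely, $T$ and $T'$ are probability distributions, they satisfy all the constraints, and

$$D(T\|T')\le\sum_i\mathbb E\delta(U_i,V_i)<\infty.$$

Merge the remaining symbols into one. Data processing and Lemma A2(b) give $I(T;X^n)\ge I(\zeta;\tilde N)-1$. For every $q$ we have $\mathbb ED(T^{\otimes n}\|q)\ge I(T;X^n)$, and therefore

$$R(q)\ge\sum_{i=1}^MI(U_i;N_i)-n\sum_i\mathbb E\delta(U_i,V_i)-d\log\big(8(n+1)^4\big)-1.$$

Since $d\log2>1$, the last two terms total at most $4d\log(2n+2)$. Let the finite set increase to the whole alphabet, and take the supremum in (7). This proves (8), including the case $W_n=\infty$.

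**The estimator.** Assume that $W_n<\infty$. Lemma A1, with $w_i(z)=\mathrm{Bin}(n,\theta(i))$, gives distributions $q_i$ such that, for all admissible pairs,

$$\sum_iD\big(\mathrm{Bin}(n,\theta(i))\,\|\,q_i\big)-nD(\theta\|\theta')\le W_n.\tag{A5}$$

Multinomial counts are independent Poisson$(n\theta(i))$ variables conditioned on having sum $n$. This event has probability at least $1/(e\sqrt n)$. Hence the divergence of any $M$ of the counts from the product of their $q_i$ is at most

$$1+\frac12\log n+\sum_{i=1}^M\mathbb E\log\frac{\mathrm{Poi}_{n\theta(i)}(n_i)}{q_i(n_i)}\ \le\ 1+\frac12\log n+\sum_{i=1}^MD\big(\mathrm{Bin}(n,\theta(i))\,\|\,q_i\big).$$

Letting $M$ grow gives the corresponding bound for the full count vector.

Spread the mass $\prod_iq_i(n_i)$ of each count vector with sum $n$ uniformly over its sequences. This gives a sub-probability proportional to (9), with the same divergence. Normalization can only decrease the divergence, so (A5) yields $R(q)\le W_n+1+\frac12\log n$. □

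## Appendix D. A Proof of Theorem 4

We estimate $W_n$ and apply Theorem 3 with $k=1$. The estimates are binomial analogues of the low-power analysis of the Poisson channel by Wang and Wornell [17]. We borrow from them the use of on-off inputs with a logarithmically small amplitude, and the use of an auxiliary output law for the converse. Define

$$\psi_n(\gamma)=\sup_U\big(I(U;N)-\gamma n\mathbb EU\big),\qquad N\sim\mathrm{Bin}(n,U).$$

Clearly, $\psi_n(\gamma)\le\log(n+1)$ for $\gamma\ge0$.

**Lemma A4.** *For $n\ge2$ and $\gamma>0$,*

$$\psi_n(\gamma)\le\log\Big(1+\frac{3e^{-\gamma}}{\gamma(1-e^{-\gamma/2})}\Big).$$

**Proof.** Let $\eta=8/(e\gamma)\le3/\gamma$. Define weights $w(0)=1$ and $w(j)=\eta e^{-\gamma(j+1)/2}$ for $j\ge1$. Their total is at most the argument of the logarithm above. It therefore suffices to show that $D(\mathrm{Bin}(n,u)\|w)\le\gamma nu$ for every $u$, where $w$ is not normalized.

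Fix $u>0$, the case $u=0$ being immediate, and let $b=\Pr(N\ge1)$. Then $H(N)\ge b\log(1/b)$. The binomial series gives

$$nu=n\big(1-(1-b)^{1/n}\big)\ge b+\frac{n-1}{2n}b^2\ge b+\frac{b^2}4.$$

Consequently,

$$D(\mathrm{Bin}(n,u)\|w)-\gamma nu\le b\log\frac b\eta-\frac\gamma2(nu-b)\le b\Big(1+\log\frac{\gamma b}8-\frac{\gamma b}8\Big)\le0.\qquad\square$$

**The upper bound.** For $\beta\ge0$, the inequality $\delta(u,(1+\beta)v)\ge0$ reads $\delta(u,v)\ge u\log(1+\beta)-\beta v$. Use it with $\beta=\lambda\phi(i)$, together with $\sum_i\phi(i)\mathbb EV_i\le1$, to obtain

$$W_n\le n\lambda+\sum_{i\ge0}\psi_n\big(\log(1+\lambda\phi(i))\big).$$

For $\beta\ge1$, Lemma A4 bounds $\psi_n(\log(1+\beta))$ by $K_0/((e+\beta)\log(e+\beta))$, with $K_0$ universal. For $0<\beta<1$, it gives the bound $\log(1+48/\beta^2)\le2\log(7/\beta)$. Thus

$$F_n\le n\lambda+K_0S(\lambda)+\sum_{i\ge0:\ \lambda\phi(i)<1}\min\Big\{\log(n+1),\ 2\log\frac7{\lambda\phi(i)}\Big\}.\tag{A6}$$

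The last sum has at most $1+5S(\lambda)$ terms, which proves the upper bound in (10). If $S(1)<\infty$, then $S(\lambda)<\infty$ for all $\lambda>0$. It follows that $F_n<\infty$ for $n\ge2$, and that $\limsup_nF_n/n\le\lambda$ for every $\lambda\in(0,1]$.

**The lower bound.** Fix $0<\epsilon\le e^{-3}$, and write $t_i=e+\lambda\phi(i)$ and $\gamma_i=\log t_i\ge1$. For $i\ge1$, choose numbers $0\le x_i\le\epsilon/(t_i\gamma_i)$, finitely many of them non-zero, with $\sum_ix_i\le n\lambda$.

Let $U_i=1/(n\gamma_i)$ with probability $\rho_i=x_i\gamma_i\le\epsilon/t_i$, and $U_i=0$ otherwise. Set $V_i=U_i/t_i$. For the symbol zero, take the constants

$$U_0=1-\sum_{i\ge1}\mathbb EU_i,\qquad V_0=1-\sum_{i\ge1}\mathbb EV_i.$$

Since $\mathbb EU_i=x_i/n$, we have $0\le U_0\le V_0$ and $\sum_i\phi(i)\mathbb EV_i\le\sum_ix_i/(n\lambda)\le1$. These variables are feasible in (7), and their penalty is

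$$n\sum_{i\ge0}\mathbb E\Big(U_i\log\frac{U_i}{V_i}\Big)\le\sum_{i\ge1}x_i\gamma_i.$$

The event $N_i\ge1$ reveals that $U_i\ne0$, and it has probability at least $\rho_i(1-e^{-1/\gamma_i})$. Therefore,

$$\begin{aligned}I(U_i;N_i)&\ge\rho_i(1-e^{-1/\gamma_i})\log\frac1{\rho_i}\ge x_i\Big(1-\frac1{2\gamma_i}\Big)\Big(\gamma_i+\log\frac1\epsilon\Big)\\&\ge x_i\Big(\gamma_i+\frac12\log\frac1\epsilon-\frac12\Big).\end{aligned}$$

Subtracting the penalty and optimizing over the $x_i$ gives

$$W_n\ge\frac12\Big(\log\frac1\epsilon-1\Big)\min\{n\lambda,\epsilon S(\lambda)\}.$$

The choice $\epsilon=e^{-3}$ and Theorem 3 prove the lower bound in (10). If $S(1)=\infty$, take $\lambda=1$ and let $\epsilon\to0$. Then $W_n=\infty$, and hence $F_n=\infty$.

**The rate (11).** Let $\phi(i)=i\log^a(e+i)$ and $\lambda=1/\phi(M)$ for a large integer $M$. The implied constants below depend only on $a$. The terms with $i\le M$ contribute order $M$ to $S(\lambda)$. For $2^{j-1}M<i\le2^jM$ with $j\ge1$, we have $t_i\asymp2^j(1+j/\log M)^a$ and $\log t_i\asymp j$. Thus

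$$S(\lambda)\asymp M+M\sum_{j\ge1}\frac1{j(1+j/\log M)^a}\asymp M\log\log M.$$

For $1\le i\le M$, we have $\phi(M)/\phi(i)\le(M/i)^{1+a}$. The last sum in (A6) is therefore at most $\log(n+1)+O(M)$.

Choose $M\asymp\sqrt{n/(\log^an\,\log\log n)}$. Then $n\lambda$ and $S(\lambda)$ both have the order stated in (11). The bound (A6) and the lower bound in (10) complete the proof. □
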